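# A short consistency proof for the autoregression bootstrap of kernel smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franke, Kreiss and Mammen showed that the autoregression bootstrap consistently estimates the laws of kernel estimates of the conditional mean and variance in a smooth, contractive autoregression of order one. We give a short proof under their assumptions, including the tacit condition $Th\to\infty$ on sample size and bandwidth. It uses no mixing, no exponential inequality and no coupling of the bootstrap process. The bootstrap variance estimate is centred at the conditional variance of the bootstrap process. We also show that, without rescaling the innovations, centring at the pilot estimate fails for $h$ of exact order $T^{-1/5}$.

## 1 Introduction

A flexible description of a time series with nonlinear trend and changing volatility is

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\,\varepsilon_t, \tag{1.1}$$

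with unknown functions $m,\sigma$ and i.i.d. standardized innovations $\varepsilon_t$. Given $X_0,\dots,X_T$, write $n=T-1$ and $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$. The Nadaraya-Watson estimates are

$$\hat m_h(x)=\frac{\sum_{t=1}^nK_h(x-X_t)X_{t+1}}{\sum_{t=1}^nK_h(x-X_t)},\qquad \hat\sigma_h^2(x)=\frac{\sum_{t=1}^nK_h(x-X_t)X_{t+1}^2}{\sum_{t=1}^nK_h(x-X_t)}-\hat m_h^2(x). \tag{1.2}$$

The *autoregression bootstrap* approximates their laws by simulating from a fitted version of (1.1). Its consistency is Theorem 1 of Franke, Kreiss and Mammen (1997), cited below as FKM. We refer throughout to that preprint. Its two fixed-design resampling schemes are not considered here.

FKM couple the bootstrap path to a copy of the true process. They control the fitted functions by discretization, Burkholder's inequality and an exponential inequality for mixing sequences, and they need consistency of second derivatives. Krebs and Franke (2018) carry the coupling over to functional data. A second approach, due to Franke, Kreiss, Mammen and Neumann (2002), establishes geometric ergodicity and absolute regularity of a suitably constructed bootstrap process. For volatility estimates see also Franke, Neumann and Stockis (2004).

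Our proof rests on three observations.

1. The bootstrap chain only has to obey a weak law of large numbers for bounded functions. This follows from a first moment bound and the ergodicity of the *true* chain.
2. One second moment bound in the Fourier domain controls the fitted functions. It shows that their random part has slope $o_P(T^{-1/5})$, which is too small to affect the bias. Their second derivatives are therefore never needed.
3. One central limit theorem for a convergent sequence of models covers both estimates, for the data and for the resample.

The underlying devices are known. The law of large numbers uses the averaging argument of Krylov and Bogolyubov (1937). Its closest relative in the bootstrap literature is Lemma 4.2 of Neumann and Paparoditis (2008), on convergence of stationary laws. Fourier inversion of the kernel goes back to Parzen (1962) and Bierens (1983). For covariance bounds from contraction see Doukhan and Neumann (2008), and for bootstrap proofs along sequences of models see Beran (1984). From FKM we keep the split into variance and bias, the martingale treatment of kernel sums, the first moment bound, the lower bound on the stationary density and the comparison of residuals with innovations. None of their results is assumed. Apart from elementary facts of probability, we quote only the martingale central limit theorem.

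Section 2 describes the resampling and Section 3 states the results. Section 4 shows that the fitted model converges. Section 5 contains the limit theorem and completes the proofs.

## 2 How to Resample

The data come from the stationary solution of (1.1), with $\varepsilon_t$ independent of the past. The assumptions carry the same labels as in FKM.

(**A1**), (**A2**) $m$ and $\sigma$ have Lipschitz constants $L_m$ and $L_\sigma$.

(**A3**) $\sigma$ is positive.

(**A4**) $E\varepsilon_1=0$, $E\varepsilon_1^2=1$, and $\varepsilon_1$ has a density $p_\varepsilon$ that is bounded away from zero on compact sets.

(**A5**) $L_m+L_\sigma E|\varepsilon_1|<1$.

Let $\pi$ be the stationary law. The transition density and the density of $\pi$ are

$$q(u,y)=\frac1{\sigma(u)}\,p_\varepsilon\Big(\frac{y-m(u)}{\sigma(u)}\Big),\qquad p(y)=\int q(u,y)\,\pi(du)>0. \tag{2.1}$$

Choose a pilot bandwidth $g$ and an interval $I=[-\gamma_T,\gamma_T]$. Let $(\tilde m_g,\tilde\sigma_g)$ equal $(\hat m_g,\hat\sigma_g)$ on $I$ and $(0,1)$ elsewhere. For $t$ in $A=\{1\le t\le T:X_{t-1}\in I\}$ put

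$$\hat\varepsilon_t=\frac{X_t-\hat m_g(X_{t-1})}{\hat\sigma_g(X_{t-1})},\qquad \tilde\varepsilon_t=\hat\varepsilon_t-\frac1{|A|}\sum_{s\in A}\hat\varepsilon_s .$$

Take a density $H$ with mean 0 and variance 1, and write $H_b=b^{-1}H(\cdot/b)$. Draw $\varepsilon_1^*,\dots,\varepsilon_T^*$ independently from the density $\hat f_{T,b}=|A|^{-1}\sum_{t\in A}H_b(\cdot-\tilde\varepsilon_t)$, and denote their variance by $\lambda_T$. The resample is

$$X_0^*=X_0,\qquad X_t^*=\tilde m_g(X_{t-1}^*)+\tilde\sigma_g(X_{t-1}^*)\,\varepsilon_t^* .$$

Applying (1.2) to it gives $\hat m_h^*$ and $\hat\sigma_h^{*2}$. Undefined quantities, such as ratios with zero denominator, may be given arbitrary values.

Let $\mathcal L(x)$ and $\mathcal L^\sigma(x)$ be the laws of $\sqrt{Th}\{\hat m_h(x)-m(x)\}$ and $\sqrt{Th}\{\hat\sigma_h^2(x)-\sigma^2(x)\}$. Their bootstrap estimates $\mathcal L_B(x)$ and $\mathcal L_B^\sigma(x)$ are the laws, given the data, of

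$$\sqrt{Th}\{\hat m_h^*(x)-\tilde m_g(x)\}\qquad\text{and}\qquad\sqrt{Th}\{\hat\sigma_h^{*2}(x)-\lambda_T\tilde\sigma_g^2(x)\}. \tag{2.2}$$

Thus each statistic is centred at the conditional mean or variance of the process from which it is computed. FKM do not write out the centre for $\mathcal L_B^\sigma(x)$. Theorem 2 shows that the factor $\lambda_T$ cannot be omitted in general.

## 3 The Bootstrap Is Consistent

The remaining assumptions of FKM are these.

(**B1**) $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$.

(**B2**) $m$ and $\sigma$ have bounded continuous first and second derivatives.

(**B3**) $E\varepsilon_1^6<\infty$, and $p_\varepsilon(z)$, $p_\varepsilon'(z)$, $p_\varepsilon''(z)$, $zp_\varepsilon'(z)$ are bounded and continuous.

(**B4**) $Th^5\to B^2$ for some $B\in[0,\infty)$, and $g\sim T^{-\alpha}$ with $0<\alpha\le2/15$.

(**B5**) $b\to0$ and $g/b^{12}\to0$.

(**B6**) $\gamma_T\to\infty$, $\gamma_T=O(\log T)$, and $p_\varepsilon(z)\ge(g\log T)^2$ for $|z|\le2\gamma_T/\sigma_0$.

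(**B7**) $H$ has bounded continuous first and second derivatives, and $v^4H(v)$ and $v^2|H'(v)|$ are integrable.

(**B8**) $K$ is a symmetric probability density supported on $[-1,1]$. It has three continuous derivatives there, and $K(1)=K'(1)=0$.

FKM also use $Th\to\infty$ without listing it. This condition is needed for (1.2) to be defined with probability tending to one. Indeed, the denominator vanishes with probability at least $(1-2h\sup q)^n$.

We write $d_K$ for the supremum distance between distribution functions.

**Theorem 1:** *Let (A1)-(A5) and (B1)-(B8) hold, with $Th\to\infty$. For every $x\in\mathbb R$,*

$$d_K(\mathcal L_B(x),\mathcal L(x))\to0\qquad\textit{and}\qquad d_K(\mathcal L_B^\sigma(x),\mathcal L^\sigma(x))\to0\qquad\textit{in probability.}$$

*The same holds if the resample is generated from $\varepsilon_t^*/\sqrt{\lambda_T}$ and the factor $\lambda_T$ in (2.2) is replaced by 1.*

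Smoothing inflates the variance of a resample, and rescaling is the usual remedy, see Silverman (1981). The next result describes what happens if the inflation is ignored.

**Theorem 2:** *Under the assumptions of Theorem 1, suppose that $\lambda_T$ is omitted from (2.2) while the innovations are not rescaled. The distance $d_K$ between the resulting bootstrap law and $\mathcal L^\sigma(x)$ tends to 0 in probability if and only if $Thb^4\to0$. If $B>0$, it tends to 1 in probability.*

**Remark.** The proofs need only four moments in (B3), and only $b\to0$, $g/b^6\to0$ in (B5).

## 4 Auxiliary Results: Convergence of the Fitted Model

From now on the assumptions of Theorem 1 are in force, $T$ is large, and $C$ stands for constants independent of $T$. We fix $x$ and a number $\rho$ with $L_m+L_\sigma E|\varepsilon_1|<\rho<1$. We put $J=[x-1,x+1]$ and $\gamma=\gamma_T$. The supremum norm on a set $D$ is $\|\cdot\|_D$, and $\|\cdot\|_{C^j(D)}$ also includes the first $j$ derivatives. Finally, $Q\phi(u)=\int q(u,y)\phi(y)\,dy$ and $\pi\phi=\int\phi\,d\pi$.

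**Lemma 4.1:** *We have $E|X_0|<\infty$. If $\phi$ has Lipschitz constant $L$, then*

$$|Q^\ell\phi(u)-\pi\phi|\le CL\rho^\ell(1+|u|),\qquad \ell\ge0 .$$

**Proof:** Let $X_\ell^u$ solve (1.1) with initial value $u$. By induction,

$$E|X_\ell^u|\le\rho^\ell|u|+C,\qquad E|X_\ell^u-X_\ell^{u'}|\le\rho^\ell|u-u'| .$$

The first bound and stationarity give $E\min(|X_0|,M)\le E\min(\rho^\ell|X_0|,M)+C$. Letting $\ell\to\infty$ and then $M\to\infty$ yields $E|X_0|\le C$. Now integrate the second bound with respect to $\pi(du')$. ∎

The next lemma contains everything we need about the pilot estimates.

**Lemma 4.2:**

*(i) $\Delta:=\|\hat m_g-m\|_I+\|\hat\sigma_g-\sigma\|_I=O_P(g^{1/2})$.*

*(ii) There are nonrandom functions $\bar m_T$ and $\bar\sigma_T^2$, converging in $C^2(J)$ to $m$ and $\sigma^2$, such that*

$$\|\hat m_g-\bar m_T\|_{C^1(J)}+\|\hat\sigma_g^2-\bar\sigma_T^2\|_{C^1(J)}=o_P(T^{-1/5}).$$

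**Proof:** Put $\mu_0=1$, $\mu_1=m$ and $\mu_2=m^2+\sigma^2$. For $k=0,1,2$ let

$$S_k(y)=\frac1n\sum_{t=1}^nK_g(y-X_t)X_{t+1}^k,\qquad \bar S_k=ES_k=K_g*(p\mu_k).$$

Both assertions will follow from

$$E\|(S_k-\bar S_k)^{(j)}\|_I\le C\gamma^3\,T^{-1/2}g^{-1-j},\qquad j=0,1. \tag{4.1}$$

To prove (4.1), define

$$W_t=e^{-i\omega X_t}X_{t+1}^k\mathbf 1\{|X_t|\le\gamma+1\},\qquad Z(\omega)=\frac1n\sum_{t=1}^n(W_t-EW_t).$$

The function $w(u)=E[W_0\mid X_0=u]=e^{-i\omega u}\mu_k(u)\mathbf 1\{|u|\le\gamma+1\}$ satisfies $\int|w(u)|\,du\le C\gamma^3$. With $z=(y-m(u))/\sigma(u)$, the derivative

$$\partial_uq(u,y)=-\sigma(u)^{-2}\big\{m'(u)p_\varepsilon'(z)+\sigma'(u)\big(p_\varepsilon(z)+zp_\varepsilon'(z)\big)\big\}$$

is bounded by (B1)-(B3). Hence $Qw$ has Lipschitz constant $C\gamma^3$. For $\ell\ge2$ we have $E[W_\ell\mid X_0,X_1]=Q^{\ell-2}(Qw)(X_1)$, so Lemma 4.1 gives

$$|\operatorname{cov}(W_0,W_\ell)|\le C\gamma^3\rho^\ell\,E\big[|W_0|(1+|X_1|)\big]\le C\gamma^6\rho^\ell .$$

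For $\ell=0,1$ use $E|W_0|^2\le C\gamma^4$. Summing the covariances, we get $E|Z(\omega)|^2\le C\gamma^6/T$ for all $\omega$.

By (B8), three integrations by parts show that $K(v)=\int e^{i\omega v}\kappa(\omega)\,d\omega$ with $|\kappa(\omega)|\le C(1+|\omega|)^{-3}$. Therefore

$$S_k(y)-\bar S_k(y)=\int e^{i\omega y}\kappa(g\omega)Z(\omega)\,d\omega,\qquad y\in I .$$

The left side of (4.1) is thus at most $\int|\omega|^j|\kappa(g\omega)|\,E|Z(\omega)|\,d\omega$, and (4.1) follows.

(i) If $|u|\le1$ and $|y|\le\gamma+1$, then $|y-m(u)|/\sigma(u)\le2\gamma/\sigma_0$. Restricting the integral in (2.1) to $|u|\le1$ and using (B6), we get $p(y)\ge(g\log T)^2/C\ge g^2$. So $\bar S_0\ge g^2$ on $I$.

Since $T^{-1/2}\le Cg^{15/4}$, (4.1) shows that

$$\delta_T:=g^{-2}\max_k\|S_k-\bar S_k\|_I=O_P(\gamma^3g^{3/4})=o_P(1).$$

The ratio $\bar S_k(y)/\bar S_0(y)$ is an average of $\mu_k$ over $[y-g,y+g]$. Hence $|\bar S_k-\mu_k\bar S_0|\le C\gamma g\bar S_0$ on $I$. When $\delta_T\le1/2$, we also have $S_0\ge\bar S_0/2$ on $I$, and there

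$$\Big|\frac{S_k}{S_0}-\mu_k\Big|\le\frac{2|S_k-\mu_kS_0|}{\bar S_0}\le C(\gamma g+\gamma^2\delta_T)=O_P(\gamma^5g^{3/4}).$$

As $\|m\|_I\le C\gamma$ and $|\hat\sigma_g-\sigma|\le|\hat\sigma_g^2-\sigma^2|/\sigma_0$, we obtain $\Delta=O_P(\gamma^6g^{3/4})$. This proves (i), because $\gamma=O(\log T)$.

(ii) Write $(\hat m_g,\hat\sigma_g^2)=\Phi(S_0,S_1,S_2)$, where $\Phi(a_0,a_1,a_2)=(a_1/a_0,\ a_2/a_0-a_1^2/a_0^2)$ is smooth on $\{a_0>0\}$. Define $(\bar m_T,\bar\sigma_T^2)=\Phi(\bar S_0,\bar S_1,\bar S_2)$.

By (2.1), (B1) and (B3), $p$ is positive and twice continuously differentiable. So $\bar S_k\to p\mu_k$ in $C^2(J)$, which gives the convergence of $\bar m_T$ and $\bar\sigma_T^2$. By (4.1) and $\alpha\le2/15$,

$$\|S_k-\bar S_k\|_{C^1(J)}=O_P(\gamma^3T^{-7/30})=o_P(T^{-1/5}).$$

The chain rule carries this bound through $\Phi$. ∎

We turn to the bootstrap innovations. Expectation given the data is written $E^*$.

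**Lemma 4.3:** *In probability, $\|\hat f_{T,b}-p_\varepsilon\|_{C^1(\mathbb R)}\to0$ and $E^*\varepsilon_1^{*4}\to E\varepsilon_1^4$. Moreover, $\lambda_T=1+b^2+O_P(g^{1/2})$.*

**Proof:** Represent $\varepsilon_1^*$ as $\tilde\varepsilon_U+b\chi$, with $U$ uniform on $A$ and $\chi$ independent with density $H$. The event $\{t\in A\}$ is determined by $X_{t-1}$. Thus $E\sum_{t\le T,\,t\notin A}(1+\varepsilon_t^4)\le CT\pi(I^c)=o(T)$. By the law of large numbers, $|A|/T\to1$ and $E^*\varepsilon_U^4\to E\varepsilon_1^4$ in probability.

For the same reason, the terms $\mathbf 1\{t\in A\}\{\phi(\varepsilon_t)-E\phi(\varepsilon_1)\}$ are martingale differences. Hence

$$E\Big[\frac{|A|}T\,\big|E^*\phi(\varepsilon_U)-E\phi(\varepsilon_1)\big|\Big]\le\Big(\frac{\operatorname{var}\phi(\varepsilon_1)}T\Big)^{1/2}. \tag{4.2}$$

In particular, $E^*\varepsilon_U$ and $E^*\varepsilon_U^2-1$ are $O_P(T^{-1/2})$. When $\Delta\le\sigma_0/2$, we have $|\hat\varepsilon_t-\varepsilon_t|\le C\Delta(1+|\varepsilon_t|)$ for $t\in A$. Since $\tilde\varepsilon_U=\hat\varepsilon_U-E^*\hat\varepsilon_U$, it follows that

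$$\big(E^*|\tilde\varepsilon_U-\varepsilon_U|^4\big)^{1/4}=O_P(\Delta+T^{-1/2})=O_P(g^{1/2}).$$

Minkowski's inequality now gives the claims on $E^*\varepsilon_1^{*4}$ and on $\lambda_T=E^*\tilde\varepsilon_U^2+b^2$.

Let $F$ be the distribution function of $\varepsilon_1$, and $F_A$ that of $\varepsilon_U$ given the data. Apply (4.2) to $\phi=\mathbf 1_{(-\infty,z]}$ and integrate over $z$. As $E\varepsilon_1^4<\infty$ makes $\sqrt{F(1-F)}$ integrable, we get $\int|F_A-F|=O_P(T^{-1/2})$. So, simultaneously for all $\phi$ with Lipschitz constant 1,

$$|E^*\phi(\tilde\varepsilon_U)-E\phi(\varepsilon_1)|\le E^*|\tilde\varepsilon_U-\varepsilon_U|+\int|F_A-F|=O_P(g^{1/2}).$$

For $j=0,1$, the functions $H_b^{(j)}(z-\cdot)$ have Lipschitz constant at most $Cb^{-3}$. Hence

$$\|\hat f_{T,b}-p_\varepsilon*H_b\|_{C^1(\mathbb R)}=O_P(g^{1/2}b^{-3})=o_P(1).$$

Finally, $\|p_\varepsilon*H_b-p_\varepsilon\|_{C^1(\mathbb R)}\le Cb$ by (B3). ∎

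## 5 A Limit Theorem and Proofs

We now leave the data aside and consider a nonrandom sequence of models. For each $T$ let

$$Y_t=m_T(Y_{t-1})+\sigma_T(Y_{t-1})\,e_t,\qquad t=1,\dots,T,$$

where the $e_t$ are i.i.d., independent of $Y_0$, with density $f_T$, mean 0 and variance $\lambda_T$.

We say that functions converge *boundedly* if they are uniformly bounded and converge uniformly on compact sets. We write $r_T\rightsquigarrow r$ if $r_T=\bar r_T+d_T$ on $J$, with $\bar r_T\to r$ in $C^2(J)$ and $\|d_T\|_{C^1(J)}=o(T^{-1/5})$. This relation holds for convergent constants and is preserved by sums and products. We assume:

(**C1**) $m_T\to m$ and $\sigma_T\to\sigma$ uniformly on compact sets, $E|Y_0|\le C$, and for all $u$,
$$|m_T(u)|\le L_m|u|+C,\qquad 1/C\le\sigma_T(u)\le L_\sigma|u|+C .$$

(**C2**) $m_T\rightsquigarrow m$ and $\sigma_T^2\rightsquigarrow\sigma^2$.

(**C3**) $f_T\to p_\varepsilon$ and $f_T'\to p_\varepsilon'$ boundedly, and $Ee_1^4\to E\varepsilon_1^4$.

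By Scheffé's lemma, $\int(1+z^4)|f_T-p_\varepsilon|\,dz\to0$. So the moments and absolute moments of $e_1$ up to order four converge, and $e_1^4$ is uniformly integrable.

Let $q_T$ and $Q_T$ be the transition density and operator of $(Y_t)$. From the form of the density in (2.1),

$$q_T\to q\qquad\text{and}\qquad\partial_yq_T\to\partial_yq\qquad\text{boundedly on }\mathbb R^2. \tag{5.1}$$

We begin with the law of large numbers. Write $\nu_T\phi=n^{-1}\sum_{t=0}^{n-1}\phi(Y_t)$.

**Lemma 5.1:** *Assume (C1) and (C3). If $\phi_T\to\phi$ boundedly and $\phi$ is continuous, then $E|\nu_T\phi_T-\pi\phi|\to0$.*

**Proof:** For large $T$ we have $L_m+L_\sigma E|e_1|\le\rho$. Then $E|Y_{t+1}|\le\rho E|Y_t|+C$, and so $\max_tE|Y_t|\le C$. By Markov's inequality, for bounded $\psi$ and $R>0$,

$$E|\nu_T\psi|\le\|\psi\|_{[-R,R]}+C\|\psi\|_{\mathbb R}/R. \tag{5.2}$$

Functions that tend to zero boundedly are therefore negligible. In particular, we may take $\phi_T=\phi$.

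If $u_T\to u$, then $q_T(u_T,\cdot)\to q(u,\cdot)$ in $L^1$, by (5.1) and Scheffé's lemma. The same holds with $q$ in place of $q_T$. Hence $Q\phi$ is continuous and $Q_T\phi\to Q\phi$ boundedly.

Up to a term of order $1/n$, $\nu_T(\phi-Q_T\phi)$ is the average of the bounded martingale differences $\phi(Y_{t+1})-Q_T\phi(Y_t)$. It follows that $E|\nu_T(\phi-Q\phi)|\to0$. Applying this to $\phi,Q\phi,\dots,Q^{\ell-1}\phi$ gives, for every fixed $\ell$,

$$\limsup_T E|\nu_T\phi-\pi\phi|\le\limsup_T E|\nu_T(Q^\ell\phi-\pi\phi)| .$$

By Lemma 4.1, the $\ell$-step law of the true chain started at $u_\ell$ converges weakly to $\pi$, for every bounded sequence $(u_\ell)$. Thus $Q^\ell\phi-\pi\phi\to0$ boundedly as $\ell\to\infty$. By (5.2), the right side above tends to zero. ∎

One step of conditioning turns this into a statement on kernel sums. Put $V_t=(Y_t-x)/h$. All sums below run over $t=1,\dots,n$.

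**Lemma 5.2:** *Assume (C1) and (C3). Let $G_T$ vanish outside $[-1,1]$ and converge uniformly to a bounded function $G$. Then, in probability,*

$$\text{(i)}\quad\frac1{nh}\sum_tG_T(V_t)\to p(x)\int G,\qquad\quad\text{(ii)}\quad\sqrt{\frac hn}\sum_tV_tK(V_t)\to Bp'(x)\int v^2K(v)\,dv .$$

**Proof:** Let $\phi_T(u)=\int G_T(v)\,q_T(u,x+hv)\,dv$. Given the past, $G_T(V_t)$ has mean $h\phi_T(Y_{t-1})$ and variance at most $Ch$. Therefore

$$\sum_tG_T(V_t)=nh\,\nu_T\phi_T+O_P(\sqrt{nh}). \tag{5.3}$$

By (5.1), $\phi_T\to q(\cdot,x)\int G$ boundedly. Lemma 5.1, (2.1) and $nh\to\infty$ give (i).

For (ii) take $G_T(v)=vK(v)$. By (5.3), the left side of (ii) equals $\sqrt{nh^5}\,\nu_T(\phi_T/h)+O_P(h)$. Since $\int vK(v)\,dv=0$, (5.1) gives

$$\frac{\phi_T(u)}h=\int vK(v)\,\frac{q_T(u,x+hv)-q_T(u,x)}h\,dv\ \to\ \partial_yq(u,x)\int v^2K(v)\,dv$$

boundedly. Apply Lemma 5.1 and use $\int\partial_yq(u,x)\,\pi(du)=p'(x)$. ∎

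To describe the limit laws, put $r_1=m-m(x)$ and $r_2=r_1^2+\sigma^2$. For $k=1,2$ let $N_k$ be the normal law with mean $\beta_k/p(x)$ and variance $\tau_k^2/p(x)^2$, where

$$\beta_k=B\Big\{r_k'(x)p'(x)+\tfrac12r_k''(x)p(x)\Big\}\int v^2K(v)\,dv,\qquad \tau_k^2=p(x)\,\sigma^{2k}(x)\operatorname{var}(\varepsilon_1^k)\int K^2 .$$

Both variances are positive, because $\varepsilon_1$ has a density.

**Proposition 5.1:** *Assume (C1)-(C3), and let $\hat m_Y$, $\hat\sigma_Y^2$ be the estimates (1.2) computed from $(Y_t)$. Then*

$$\sqrt{Th}\{\hat m_Y(x)-m_T(x)\}\Longrightarrow N_1,\qquad\sqrt{Th}\{\hat\sigma_Y^2(x)-\lambda_T\sigma_T^2(x)\}\Longrightarrow N_2 .$$

**Proof:** Fix $k\in\{1,2\}$. Let $\psi(y)=(y-m_T(x))^k$ and $r_T=Q_T\psi$. Explicitly,

$$r_T=m_T-m_T(x)\quad(k=1),\qquad r_T=(m_T-m_T(x))^2+\lambda_T\sigma_T^2\quad(k=2).$$

By (C2), $r_T\rightsquigarrow r_k$. Put $R_k=\sum_tK(V_t)\psi(Y_{t+1})/\sum_tK(V_t)$. Then

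$$\hat m_Y(x)-m_T(x)=R_1,\qquad\hat\sigma_Y^2(x)=R_2-R_1^2 .$$

It suffices to show $\sqrt{nh}\{R_k-r_T(x)\}\Longrightarrow N_k$, since the case $k=1$ also gives $\sqrt{nh}\,R_1^2=o_P(1)$. With $\xi_{t+1}=\psi(Y_{t+1})-r_T(Y_t)$,

$$\sqrt{nh}\{R_k-r_T(x)\}=\frac{(nh)^{-1/2}\sum_tK(V_t)\xi_{t+1}+(nh)^{-1/2}\sum_tK(V_t)\{r_T(Y_t)-r_T(x)\}}{(nh)^{-1}\sum_tK(V_t)} .$$

The denominator tends to $p(x)$ in probability by Lemma 5.2(i). The numerator consists of a variance part and a bias part.

*Variance part.* We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, in the case of a constant limiting variance). For each $T$, let $\zeta_{T,t}$ be square integrable martingale differences. Suppose that, in probability, $\sum_tE[\zeta_{T,t}^2\mid\text{past}]$ tends to a constant $\tau^2$ and $\sum_tE[\zeta_{T,t}^2\mathbf 1\{|\zeta_{T,t}|>\delta\}\mid\text{past}]\to0$ for every $\delta>0$. Then $\sum_t\zeta_{T,t}\Longrightarrow\mathcal N(0,\tau^2)$.

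Take $\zeta_{T,t}=(nh)^{-1/2}K(V_t)\xi_{t+1}$. Given $Y_t=y$, the variance of $\xi_{t+1}$ is that of $\{m_T(y)-m_T(x)+\sigma_T(y)e_1\}^k$. It tends to $\sigma^{2k}(x)\operatorname{var}(\varepsilon_1^k)$, uniformly in $|y-x|\le h$. By Lemma 5.2(i), the sum of the conditional variances tends to $\tau_k^2$.

If $|V_t|\le1$, then $|\xi_{t+1}|\le C(1+e_{t+1}^2)$. So the Lindeberg sum is at most

$$\frac C{nh}\sum_tK^2(V_t)\cdot E\Big[(1+e_1^2)^2\,\mathbf 1\{C(1+e_1^2)>\delta\sqrt{nh}\}\Big].$$

This tends to zero by Lemma 5.2(i) and uniform integrability. Hence the variance part converges in law to $\mathcal N(0,\tau_k^2)$.

*Bias part.* Decompose $r_T=\bar r_T+d_T$ as in the definition of $\rightsquigarrow$, and put

$$G_T(v)=\sqrt{nh}\,K(v)\{r_T(x+hv)-r_T(x)-\bar r_T'(x)hv\}.$$

The contribution of $d_T$ to $G_T$ is at most $C\sqrt{nh^3}\,\|d_T'\|_J$. This is $o(1)$, because $\sqrt{nh^3}=O(T^{1/5})$. Taylor's formula for $\bar r_T$ then shows that $G_T(v)\to\frac12Br_k''(x)v^2K(v)$ uniformly. The bias part equals

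$$\frac1{nh}\sum_tG_T(V_t)+\bar r_T'(x)\sqrt{\frac hn}\sum_tV_tK(V_t),$$

which tends to $\beta_k$ in probability by Lemma 5.2. Slutsky's lemma completes the proof. ∎

**Proof of Theorem 1:** The true model, viewed as a constant sequence with $Y_0=X_0$, satisfies (C1)-(C3). Weak convergence to a continuous law implies convergence in $d_K$. So Proposition 5.1 gives $d_K(\mathcal L(x),N_1)\to0$ and $d_K(\mathcal L^\sigma(x),N_2)\to0$.

By Lemmas 4.2 and 4.3, the random variable

$$\Delta+T^{1/5}\big(\|\hat m_g-\bar m_T\|_{C^1(J)}+\|\hat\sigma_g^2-\bar\sigma_T^2\|_{C^1(J)}\big)+\|\hat f_{T,b}-p_\varepsilon\|_{C^1(\mathbb R)}+|E^*\varepsilon_1^{*4}-E\varepsilon_1^4|$$

tends to zero in probability. Every subsequence therefore has a further subsequence along which it tends to zero almost surely. Fix a realization of the data for which this happens.

Along that subsequence, the models $(\tilde m_g,\tilde\sigma_g,\hat f_{T,b})$, started at the fixed number $X_0$, satisfy (C1)-(C3) for large $T$. The bounds in (C1) hold on $I$ because $\Delta\to0$, and outside $I$ because $(\tilde m_g,\tilde\sigma_g)=(0,1)$ there. Proposition 5.1, applied along the subsequence, gives

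$$d_K(\mathcal L_B(x),N_1)+d_K(\mathcal L_B^\sigma(x),N_2)\to0 .$$

As the first subsequence was arbitrary, this convergence holds in probability along the full sequence. The triangle inequality proves the first assertion.

For the second assertion, note that $\lambda_T\to1$. Thus (C3) also holds for the rescaled density $\sqrt{\lambda_T}\,\hat f_{T,b}(\sqrt{\lambda_T}\,\cdot)$, which has variance 1, and the same argument applies. ∎

**Proof of Theorem 2:** By Lemmas 4.2 and 4.3 and (B5), omitting $\lambda_T$ translates $\mathcal L_B^\sigma(x)$ by

$$a_T=\sqrt{Th}\,(\lambda_T-1)\,\tilde\sigma_g^2(x)=\sqrt{Th}\,b^2\sigma^2(x)\{1+o_P(1)\}.$$

Both $\mathcal L_B^\sigma(x)$ and $\mathcal L^\sigma(x)$ approach $N_2$ in $d_K$. So the distance in question differs by $o_P(1)$ from the distance between $N_2$ and its translate by $a_T$. The latter tends to 0 in probability exactly when $Thb^4\to0$, and it tends to 1 when $Thb^4\to\infty$. If $B>0$, then $Thb^4\ge T^{4/5}g^{1/3}/C\to\infty$. ∎
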